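# Active Learning When the Examples Come After the Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that may ask arbitrary yes/no questions about the target concept and the distribution can learn every class of finite VC dimension if it is told the distribution. It does not matter whether it is told before or after it asks. We ask whether the order matters when the distribution is revealed only through unlabeled examples. Examples that come before the questions always suffice. We show that examples that come afterward do not. There is a class of VC dimension two on which no bounded number of questions, followed by a bounded number of unlabeled examples, gives a worst-case expected error below 1/2. On the other hand, late examples do suffice for classes of VC dimension one, for semialgebraic classes such as halfspaces, and for classes of finite Littlestone dimension on a countable space. Whenever they suffice, the learner needs no more questions than if it knew the distribution, apart from an arbitrarily small loss in accuracy and confidence. Thus, asking first costs either nothing or infinitely many questions.

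**Keywords:** PAC-learning, active learning, queries, unlabeled examples, VC dimension

## 1. Introduction

In the PAC model (Valiant, 1984; Blumer et al., 1989), a random example does two jobs. Its label gives information about the target concept $c$, and its position gives information about the distribution $P$ by which errors are measured. Kulkarni, Mitter, and Tsitsiklis (1993) replaced the examples by arbitrary yes/no questions about the pair $(c,P)$. They found that, with hypotheses taken from the class, questions alone can learn only finite classes. With $P$ as side information, questions can learn exactly the classes of finite VC dimension, and the number needed is governed by the metric entropy.

Because the questions may refer to $P$, this side information can arrive at any time. The learner fixes a numbered $\epsilon$-cover of the class for every distribution, asks for the number of an element close to $c$, and looks that element up once it is told $P$. In practice, however, a distribution is known through examples. If the examples come first, the learner can ask for their labels. If they come later, the answers must describe the concept without pointing to anything the learner will see. Sometimes this is easy: for a threshold on the line, one asks at which percentile of $P$ it lies. Does every class of finite VC dimension have something like percentiles?

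To our knowledge, this question has not been considered. Kremer, Nisan, and Ron (1999) showed that VC dimension characterizes one-way communication under product distributions, and Bottesch, Gavinsky, and Klauck (2015) improved the dependence on the error. In that work both parties know the distribution. In semi-private learning (e.g., Alon, Bassily, & Moran, 2019), a cover is built from unlabeled examples, but its element is selected after those examples are known. General protocols for distributed learning (Balcan et al., 2012; Kane et al., 2019) transmit examples, each of which may take arbitrarily many bits. Juba et al. (2011) study communication between parties whose priors are multiplicatively close, which two empirical distributions usually are not. With no examples at all, random questions and unrestricted hypotheses lead to the probabilistic representations of Beimel, Nissim, and Stemmer (2019). These do not have bounded size for thresholds or for lines in finite planes (Feldman & Xiao, 2015).

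In this article, we show that the answer is yes in VC dimension one and no in VC dimension two. Our concern is information rather than computation. The counterexample modifies the iterated power complex (Danzer, 1984), which Stemmer and Tsfadia (2026) recently used to obtain classes of VC dimension two that are costly to learn privately. They also give a second construction, based on mixing in a finite group. Hardness of private learning does not imply hardness in our model, since thresholds cannot be learned privately (Alon, Livni, Malliaris, & Moran, 2019). What we need is a family of distributions, supported in different concepts, on which every bounded statistic of a small sample has a nearly constant expectation. We obtain it by compressing each stage of the power complex with a Reed–Solomon code.

Section 2 gives the definitions. In section 3, we show that late examples suffice for three broad families of classes, and that they never increase the number of questions when they suffice. In section 4, we construct the class for which they are useless. Section 5 gives an interpretation in terms of communication and some open problems.

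## 2. Definitions of learning with late examples

Let $C$ be a nonempty class of subsets of an instance space $X$, and write $d_P(h,c)=P(h\Delta c)$. Let $N(\epsilon,C,P)$ be the least number of open $d_P$-balls of radius $\epsilon$, centered in $C$, that cover $C$. Put $N(\epsilon,C)=\sup_P N(\epsilon,C,P)$. We make the customary measurability assumptions. None are needed in section 4, where $X$ is countable.

**Definition 1 (Learner with Late Examples)** *An $(m,n)$-learner consists of an answer map $A$, which assigns a string in $\{0,1\}^m$ to each pair $(c,P)$, and a rule $f$ from $\{0,1\}^m\times X^n$ to subsets of $X$. Its hypothesis is*
$$h=f(A(c,P),\bar x),$$
*where $\bar x$ is drawn from $P^n$. Both $A$ and $f$ may depend on a random seed that is independent of $c$, $P$, and $\bar x$. The questions are deterministic if $A$ does not depend on the seed.*

This covers adaptive questions, since their answers are determined by $c$, $P$, and the seed. Conversely, any map $A$ can be evaluated by asking for its bits. We say that a learner has *accuracy $\epsilon$ and confidence $1-\delta$* if $\Pr(d_P(h,c)<\epsilon)>1-\delta$ for every $c\in C$ and every $P$.

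**Definition 2 (Learnability with Late Examples)** *$C$ is learnable with late examples if, for all $\epsilon,\delta>0$, there are finite $m,n$ and an $(m,n)$-learner with hypotheses in $C$ that has accuracy $\epsilon$ and confidence $1-\delta$.*

Equivalently, $\sup_{c,P}E\,d_P(h,c)$ can be made arbitrarily small. A learner that is told $P$ will be called *informed*. An informed learner can generate its own examples. Hence, by theorem 3 of Kulkarni et al. (1993), a class that is learnable with late examples has finite VC dimension. If $A$ were allowed to depend on $\bar x$, this condition would also be sufficient, since the learner could ask for the labels of $\bar x$.

We use two standard facts about a class of VC dimension $d<\infty$. First, $N(\epsilon,C)\le e(d+1)(2e/\epsilon)^d$ for $\epsilon\le1$ (Haussler, 1995). Second, if $\hat P_n$ is the empirical distribution of $n$ examples, then
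$$E\sup_{c\in C}|\hat P_n(c)-P(c)|\le K_0\sqrt{(d+1)/n} \tag{1}$$
for a universal constant $K_0$ (e.g., Devroye & Lugosi, 2001). For fixed $h$, the class $\{h\Delta c:c\in C\}$ also has VC dimension $d$, so (1) applies to it.

**Lemma 1** *For a class of finite VC dimension, definition 2 is unchanged if arbitrary hypotheses are allowed.*

**Proof:** Given a hypothesis $h$, draw $t$ more examples and output a $g\in C$ that minimizes $d_{\hat P_t}(h,g)$. Then
$$d_P(g,c)\le 2d_P(h,c)+2\sup_{g'\in C}|d_{\hat P_t}(h,g')-d_P(h,g')|.$$
By (1), the expectation of the last term tends to zero uniformly as $t\to\infty$. ■

In particular, learnability with late examples passes to subclasses.

## 3. Classes for which late examples suffice

We begin by extending percentiles to families with one ordered parameter.

**Lemma 2** *Let $W$ be linearly ordered, and let $c_w\subseteq X$ for $w\in W$. Suppose that, for each $x$, the set $W$ splits into at most $K$ maximal intervals on which membership of $x$ in $c_w$ is constant. Let $\iota(x,w)\in\{1,\dots,K\}$ be the position, counted from the left, of the interval containing $w$, and put*
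$$R_P(w)=\int\iota(x,w)\,dP(x).$$
*Given $w$, $P$, and $\eta>0$, let $a$ be $R_P(w)$ rounded down to a multiple of $\eta$, and let $\hat w$ minimize $|R_{\hat P_n}(\cdot)-a|$. Then*
$$E\,d_P(c_{\hat w},c_w)\le 2\eta+2KK_0\sqrt{2/n}.$$

**Proof:** A minimizer exists because $R_{\hat P_n}$ takes finitely many values. If $w<w'$, then $\iota(x,w')-\iota(x,w)$ is nonnegative for every $x$ and is at least 1 on $c_w\Delta c_{w'}$. Hence
$$d_P(c_w,c_{w'})\le|R_P(w)-R_P(w')|.$$

Let $\Gamma=\sup_W|R_{\hat P_n}-R_P|$. The function $\iota(\cdot,w)$ is the sum over $j\le K$ of the indicators of $\{x:\iota(x,w)\ge j\}$. For each $j$ these sets are nested as $w$ varies, so they have VC dimension at most 1. Thus $E\Gamma\le KK_0\sqrt{2/n}$ by (1). Finally,
$$|R_{\hat P_n}(\hat w)-a|\le|R_{\hat P_n}(w)-a|\le\eta+\Gamma,$$
and therefore $|R_P(\hat w)-R_P(w)|\le2\eta+2\Gamma$. ■

The number $a$ has at most $K/\eta+1$ possible values and does not depend on the examples, so it can be asked for in advance. The next theorem applies the lemma to three kinds of instances: points, tuples of points, and hypotheses. Recall that the *Littlestone dimension* of a class is the least worst-case number of mistakes made by a deterministic on-line predictor for it (Littlestone, 1988).

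**Theorem 1** *$C$ is learnable with late examples, using deterministic questions, in each of the following cases.*

1. *$C$ has VC dimension at most one.*
2. *$C=\{c_w:w\in\mathbf R^k\}$, where $c_w=\{x\in\mathbf R^p:(w,x)\in Z\}$ and $Z$ is semialgebraic.*
3. *$X$ is countable and $C$ has finite Littlestone dimension.*

**Proof:** *Case 1.* Fix $c_0\in C$, and let $U_x$ be the set of concepts that disagree with $c_0$ at $x$. Any two sets $U_x,U_y$ are nested or disjoint, since otherwise $\{x,y\}$ would be shattered. Every finite subset of $C$ can therefore be ordered so that it meets each $U_x$ in an interval, by traversing the inclusion forest depth first. This requirement is a collection of conditions on triples of concepts, so by compactness $C$ itself has such an order. Lemma 2 now applies with $W=C$ and $K=3$.

*Case 2.* We use three properties of semialgebraic sets (van den Dries, 1998). They are closed under Boolean operations and projections. The members of a semialgebraic family of subsets of $\mathbf R$ have a bounded number of components. Finally, a point can be chosen semialgebraically from each nonempty member of a semialgebraic family.

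We prove the following by induction on $k$, for all $p$, $Z$, and $\epsilon>0$ at once: from an answer that depends only on $(w,P)$ and has boundedly many values, together with boundedly many examples, one can compute $\hat w$ with $E\,d_P(c_{\hat w},c_w)\le\epsilon$. There is nothing to prove for $k=0$.

Write $w=(u,v)$ with $v\in\mathbf R$. For each fixed $u$, lemma 2 applies to the parameter $v$, with $K$ independent of $u$. Choose $\eta$ and $n$ so that its bound is at most $\epsilon/2$. The function $\iota$ is semialgebraic in $(u,x,v)$, because $\iota\ge j$ says that membership alternates along some $v_1<\dots<v_j=v$. Hence, for each of the finitely many values of $a$, the minimizer can be chosen to be a semialgebraic function $\hat v_a(u,\bar x)$. For the correct answer $a=a(u,v,P)$,
$$E\,d_P\big(c_{(u,\hat v_a(u,\bar x))},\,c_{(u,v)}\big)\le\epsilon/2. \tag{2}$$

The learner does not know $u$. Consider, however, the sets
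$$c^a_u=\{(\bar x,x):x\in c_{(u,\hat v_a(u,\bar x))}\}\subseteq\mathbf R^{p(n+1)}.$$
They form a semialgebraic family with $k-1$ parameters. The learner asks for $a$, and then for the answer that the induction hypothesis prescribes for this family and the pair $(u,P^{n+1})$. By grouping its examples into blocks of $n+1$, it obtains $\hat u$ with
$$E\,d_{P^{n+1}}(c^a_{\hat u},c^a_u)\le\epsilon/2. \tag{3}$$
It then draws a fresh $\bar x$ and outputs $\hat w=(\hat u,\hat v_a(\hat u,\bar x))$. The left side of (3) equals $E\,d_P(c_{\hat w},c_{(u,\hat v_a(u,\bar x))})$. Adding (2) and (3) completes the induction.

*Case 3.* We use the following theorem of Bun, Livni, and Moran (2020). If $C$ has finite Littlestone dimension, then for every $\alpha>0$ there are $n_0$, $\beta>0$, and a randomized rule $G$ on $n_0$ labeled examples with this property: for every $(c,P)$, some $h^*\subseteq X$ with $d_P(h^*,c)\le\alpha$ is output with probability at least $\beta$.

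Run $G$ on $n_0$ examples labeled by fair coins, and let $Q$ be the law of its output. The learner can sample from $Q$, and $Q(\{h^*\})\ge\beta2^{-n_0}$. Order $W=2^X$ lexicographically. Apply lemma 2, with $K=3$, to the singletons of $W$, the distribution $Q$, and the target $\{h^*\}$. The answer depends only on $(c,P)$. Since $d_Q(\{\hat w\},\{h^*\})\ge\beta2^{-n_0}$ whenever $\hat w\ne h^*$, the probability that $\hat w\ne h^*$ can be made arbitrarily small. Lemma 1 finishes the proof. ■

The three properties used in case 2 hold in every o-minimal expansion of the real field, so that case extends to classes definable in any such structure.

These constructions may use far more questions than an informed learner would. The next theorem shows that the excess can always be removed. Its proof uses a random threshold to make an estimate agree with a population quantity, a device familiar from replicable algorithms (Impagliazzo et al., 2022).

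**Theorem 2** *Let $C$ be learnable with late examples. Suppose that an informed learner with hypotheses in $C$ has accuracy $\epsilon$ and confidence $1-\delta$ using $m$ questions. Then, for every $\gamma>0$, there are $n$ and an $(m,n)$-learner with hypotheses in $C$ that has accuracy $\epsilon+\gamma$ and confidence $1-\delta-\gamma$.*

**Proof:** Let $d<\infty$ be the VC dimension of $C$, and put $M=2^m$, $N=N(\gamma/4,C)$, and $\tau=\gamma^2/16$. Take a learner $(A,f)$ as in definition 2, with accuracy $\gamma/4$ and confidence $1-\tau/N$. Let $\mathcal A$ be its finite set of answer strings. Fix a finite ordered set $\mathcal M$ of distributions on $\mathcal A^M$ such that every distribution on $\mathcal A^M$ is within $\tau$ of one of them in total variation.

Let $\psi$ be 0 up to $\epsilon+\gamma/2$, 1 from $\epsilon+\gamma$ on, and linear in between. For a given $P$ and a given seed of $(A,f)$, define
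$$e(a,c)=E_{\bar x}\,\psi\big(d_P(f(a,\bar x),c)\big),\qquad \sigma(\mu)=\sup_{c\in C}E_{J\sim\mu}\min_{i\le M}e(J_i,c).$$

We first show that some $\mu\in\mathcal M$ has a small score. Let $g_1,\dots,g_N$ be a $\gamma/4$-cover of $C$ under $P$, and let
$$\beta=\sum_{j=1}^N\Pr_{\bar x}\big(d_P(f(A(g_j,P),\bar x),g_j)\ge\gamma/4\big).$$
The mean of $\beta$ over the seed is at most $\tau$. If $d_P(g_j,c)<\epsilon+\gamma/4$, then $e(A(g_j,P),c)\le\beta$.

The possible outputs of the informed learner form a random list of $M$ concepts whose law depends only on $P$. For each $c$, this list contains a concept within $\epsilon$ of $c$ with probability greater than $1-\delta$. Replace each entry by a $g_j$ within $\gamma/4$ of it, and then by $A(g_j,P)$. The resulting law on $\mathcal A^M$ has score at most $\delta+\beta$. Hence
$$E\big(\min_{\mu\in\mathcal M}\sigma(\mu)-\delta\big)^+\le2\tau. \tag{4}$$

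Next we estimate the scores. Draw $t$ independent blocks $\bar x_1,\dots,\bar x_t$, and $t$ further examples with empirical distribution $\hat P_t$. Put
$$\hat e(a,c)=\frac1t\sum_{s=1}^t\psi\big(d_{\hat P_t}(f(a,\bar x_s),c)\big),$$
and define $\hat\sigma$ from $\hat e$ as $\sigma$ was defined from $e$. The effect of replacing $\hat P_t$ by $P$ is bounded by (1). After that replacement, $\hat e$ and $e$ are both $(2/\gamma)$-Lipschitz in $c$, and at a fixed $c$ their mean absolute difference is at most $t^{-1/2}$. Using a $\xi$-cover, we get
$$E\sup_c|\hat e(a,c)-e(a,c)|\le\frac2\gamma\Big(K_0\sqrt{(d+1)/t}+2\xi\Big)+\frac{N(\xi,C)}{\sqrt t}.$$
Since $|\hat\sigma(\mu)-\sigma(\mu)|\le\sum_{a\in\mathcal A}\sup_c|\hat e(a,c)-e(a,c)|$, we can choose $\xi$ and then $t$, independently of $P$ and the seed, so that
$$\sum_{\mu\in\mathcal M}E|\hat\sigma(\mu)-\sigma(\mu)|<\gamma^2/8. \tag{5}$$

The new learner adds to its seed a threshold $\theta$, uniform on $[\delta,\delta+\gamma/2]$, and an independent list $J^\mu\sim\mu$ for each $\mu\in\mathcal M$. Let $\mu^*$ be the first $\mu$ with $\sigma(\mu)\le\theta$. This is determined by $P$ and the seed. The learner uses its $m$ questions to obtain an index $i$ that minimizes $e(J_i^{\mu^*},c)$. When the examples arrive, it finds the first $\hat\mu$ with $\hat\sigma(\hat\mu)\le\theta$ and outputs $f(J_i^{\hat\mu},\bar x)$ for a fresh $\bar x$. Undefined choices are made arbitrarily.

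By (4), $\mu^*$ fails to exist with probability at most $4\tau/\gamma=\gamma/4$. By (5), the probability that $\theta$ separates $\sigma(\mu)$ from $\hat\sigma(\mu)$ for some $\mu$ is less than $\gamma/4$. Outside these events, $\hat\mu=\mu^*$. Finally, given $\theta$ and the original seed, if $\mu^*$ exists then $f(J_i^{\mu^*},\bar x)$ has error at least $\epsilon+\gamma$ with probability at most $\sigma(\mu^*)\le\delta+\gamma/2$. The total probability of failure is less than $\delta+\gamma$. ■

Thus, for every class in theorem 1, $\lceil\log_2N(\epsilon,C)\rceil$ questions give any accuracy $\epsilon'>\epsilon$ with any confidence. For halfspaces in $\mathbf R^p$ this is $O(p\log(1/\epsilon))$ questions, with no assumption of margin, bounded range, or finite precision.

## 4. A class for which late examples are useless

The idea is to spread $P$ evenly over two independent random sets of points, one inside the target and one almost entirely outside it. Interchanging the two sets leaves $P$ unchanged, so any fixed rule favors neither set on average. We will show that it favors neither set for almost every individual pair. A choice among $2^m$ rules then cannot help. This plan is suggested by the sampling properties of high-dimensional expanders (Dinur & Kaufman, 2017) and by the role of covers in agreement testing (Dikstein & Dinur, 2024), although we use no results from that theory.

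Fix an integer $D\ge1$, and put $\eta=2^{-D}D^{-2}$. We define finite vector spaces $V_1,\dots,V_D$ and a family $\mathcal L_i$ of subsets of each $V_i$. Write $s_i$ for the largest size of a member of $\mathcal L_i$.

Let $V_1=\mathbf F_p$ for a prime $p\ge3/\eta$, and let $\mathcal L_1$ consist of the singletons. Given $V_i$ and $\mathcal L_i$, choose a prime $q\ge|V_i|$ and distinct elements $\alpha_u\in\mathbf F_q$ for $u\in V_i$. Set
$$V_{i+1}=\mathbf F_q^{3s_i},\qquad \varphi(u)=(1,\alpha_u,\alpha_u^2,\dots,\alpha_u^{3s_i-1}).$$
Any $3s_i$ or fewer of the vectors $\varphi(u)$ are linearly independent. For $L\subseteq V_i$, let $\langle L\rangle$ be the span of $\{\varphi(u):u\in L\}$, with $\langle\emptyset\rangle=\{0\}$. Define
$$\mathcal L_{i+1}=\{v+\langle L\rangle:\ v\in V_{i+1},\ L\in\mathcal L_i\cup\{\emptyset\}\}.$$
Since $s_{i+1}=q^{s_i}$ and $q\ge p$, we have, for every $i$,
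$$3s_i\le\eta|V_i|. \tag{6}$$

The instance space is $X_D=\mathcal L_D$. The class $C_D$ consists of the concepts
$$c_v=\{L\in\mathcal L_D:v\in L\},\qquad v\in V_D.$$

Taking the $\varphi(u)$ to be a basis would give the power complex. The first part of the next proof is the argument of Stemmer and Tsfadia (2026) for that complex. It survives here because it involves at most $3s_i$ of the vectors at a time.

**Lemma 3** *The family $\mathcal L_i\cup\{\emptyset\}$ is closed under intersection, and among any three of its members there are two whose intersection is contained in the third. The class $C_D$ has VC dimension at most 2 and Littlestone dimension at most $D$.*

**Proof:** The first statement is clear for $i=1$. Assume it for $i$, and consider $B_j=v_j+\langle L_j\rangle$ for $j=1,2,3$. If two are disjoint, their intersection is contained in the third. Otherwise all three lie in one coset of $\langle L_1\cup L_2\cup L_3\rangle$, a space with basis $\{\varphi(u):u\in L_1\cup L_2\cup L_3\}$. In these coordinates, $B_j$ is obtained by prescribing the coordinates outside $L_j$. The prescriptions are pairwise compatible, so the three sets have a common point $v$. Then $B_j=v+\langle L_j\rangle$ and $B_j\cap B_k=v+\langle L_j\cap L_k\rangle$. Both properties now follow from those for $i$.

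Hence, among any three instances, there are two whose positive labels force a positive label on the third. So the VC dimension is at most 2.

For the Littlestone dimension, note by induction that the members of $\mathcal L_i$ have at most $i$ different sizes. An on-line predictor starts with $B=V_D$ and predicts that $L$ is positive exactly when $B\subseteq L$. After a mistake it replaces $B$ by $B\cap L$. The target vector always lies in $B$, so mistakes occur only on positive instances. Each mistake makes $B$ a strictly smaller member of $\mathcal L_D$. There are therefore at most $D$ mistakes. ■

We now define the random sets of points. Let $\omega=(v_1,\dots,v_D)$ be uniform on $V_1\times\dots\times V_D$. For $1\le i\le D$, define
$$L_{i,i}=\{v_i\},\qquad L_{i,j+1}=v_{j+1}+\langle L_{i,j}\rangle\quad(i\le j<D),\qquad x_i(\omega)=L_{i,D}.$$
Since $v_j\in L_{i,j}$, all the instances $x_1(\omega),\dots,x_D(\omega)$ belong to $c_{v_D}$. Let $P_\omega$ give weight $1/D$ to each of them.

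For $i\ge2$, a *move at $i$* replaces $v_i$ by $v_i+t\varphi(v_{i-1})$, for a scalar $t$, and leaves the other coordinates of $\omega$ fixed. A move at 1 replaces $v_1$ by $v_1+t$.

**Lemma 4** *A move at $i$ does not change $x_l(\omega)$ for any $l\ne i$.*

**Proof:** For $l>i$, the definition of $x_l$ does not involve $v_i$. For $l<i$, we have $v_{i-1}\in L_{l,i-1}$, so $\varphi(v_{i-1})\in\langle L_{l,i-1}\rangle$ and the coset $L_{l,i}$ is unchanged. The later sets $L_{l,j}$ depend only on $L_{l,i}$ and $v_{i+1},\dots,v_D$. ■

The next lemma is the reason for the compression. It rests on the usual root-counting argument for small-bias sets (e.g., Alon et al., 1992), and it is false when the $\varphi(u)$ form a basis.

**Lemma 5** *Let $2\le i\le D$, and let $G:V_{i-1}\times V_i\to[-1,1]$ satisfy $G(u,v+t\varphi(u))=G(u,v)$ for all $u,v,t$. With $u$ and $v$ uniform, the function $g(v)=E_uG(u,v)$ has variance at most $\eta$.*

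**Proof:** Take Fourier transforms in $v$. The invariance gives $\hat G(u,\xi)=0$ unless $\xi\cdot\varphi(u)=0$. For $\xi\ne0$, the product $\xi\cdot\varphi(u)$ is a nonzero polynomial in $\alpha_u$ of degree less than $3s_{i-1}$. By (6), it vanishes for at most a fraction $\eta$ of the $u$. The Cauchy–Schwarz inequality then gives
$$|\hat g(\xi)|^2=|E_u\hat G(u,\xi)|^2\le\eta\,E_u|\hat G(u,\xi)|^2.$$
Sum over $\xi\ne0$ and use Parseval's identity. ■

The instances $x_i(\omega)$ are far from independent. As subsets of $V_D$, they are nested. Nevertheless, they satisfy a version of the bounded differences inequality (McDiarmid, 1989).

**Lemma 6** *Let $\Phi_1,\dots,\Phi_M:X_D^D\to[-1,1]$ each change by at most $\kappa$ when one argument is changed. Put $F_a(\omega)=\Phi_a(x_1(\omega),\dots,x_D(\omega))$. Then*
$$E\max_{a\le M}(F_a-EF_a)\le\kappa\sqrt{2D\ln M}+\sqrt{MD\eta}.$$

**Proof:** Consider one function $F=F_a$. Let $T_iF$ be its average over all moves at $i$. By lemma 4, $|F-T_iF|\le\kappa$. Let $E_i$ denote averaging over $v_1,\dots,v_{i-1}$, so that $E_1$ is the identity and $E_{D+1}=E$. Put $\Delta_i=E_i-E_{i+1}$. Then $F-EF=Y+Z$, where
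$$Y=\sum_{i=1}^D\Delta_i(F-T_iF),\qquad Z=\sum_{i=1}^D\Delta_iT_iF.$$
In either sum, the $i$th term depends only on $v_i,\dots,v_D$ and has mean zero in $v_i$.

For fixed $v_{i+1},\dots,v_D$, the $i$th term of $Y$ ranges over an interval of length at most $2\kappa$. Integrating over $v_1,v_2,\dots$ in turn and applying Hoeffding's lemma gives
$$Ee^{\lambda Y}\le e^{\lambda^2D\kappa^2/2}.$$

The first term of $Z$ is zero, because $T_1F$ does not depend on $v_1$. For $i\ge2$, fix $v_{i+1},\dots,v_D$. As a function of $(v_{i-1},v_i)$, $E_{i-1}T_iF$ satisfies the hypothesis of lemma 5, and its average over $v_{i-1}$ is $E_iT_iF$. Hence $E(\Delta_iT_iF)^2\le\eta$. The terms of $Z$ are orthogonal, so $EZ^2\le D\eta$.

Now let $Y_a,Z_a$ correspond to $F_a$. For $\lambda>0$, Jensen's inequality gives $E\max_aY_a\le(\ln M)/\lambda+\lambda D\kappa^2/2$. The infimum of the right side is $\kappa\sqrt{2D\ln M}$. Also, $E\max_aZ_a\le(\sum_aEZ_a^2)^{1/2}\le\sqrt{MD\eta}$. ■

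Let $X^*$ be the disjoint union of the spaces $X_D$, $D\ge1$, and one further point $x_*$. Let $C^*=\bigcup_DC_D$, with each concept regarded as a subset of $X^*$. In the rest of this section hypotheses may be arbitrary sets, and we assume without loss of generality that $m\ge1$.

**Lemma 7** *Let $\omega,\omega'$ be independent, let $c=c_{v_D}$ be the concept given by $\omega$, and let $0<\theta\le1$. Put $P_0=(P_\omega+P_{\omega'})/2$. Let $P$ give mass $1-\theta$ to $x_*$ and be $\theta P_0$ elsewhere. When an $(m,n)$-learner is run on $(c,P)$, its hypothesis satisfies*
$$E\,d_{P_0}(h,c)\ge\frac12-3(n+1)\sqrt{m/D},$$
*where the expectation includes the choice of $\omega$ and $\omega'$.*

**Proof:** We may fix the seed. We may also assume $m\le D$, since otherwise the bound is negative. For each $a\in\{0,1\}^m$, put
$$F_a(\omega,\omega')=E_{\bar x\sim P^n}\big[P_\omega(f(a,\bar x))-P_{\omega'}(f(a,\bar x))\big].$$
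Interchanging $\omega$ and $\omega'$ preserves $P$ and reverses the sign of $F_a$. Hence $EF_a=0$.

The same formula defines a $[-1,1]$-valued function of any $2D$ instances. Changing one instance changes $P$ by at most $1/(2D)$ in total variation, and so changes $P^n$ by at most $n/(2D)$. It changes the bracket by at most $1/D$. The function therefore changes by at most $\kappa=(n+1)/D$.

Write $F_a=(F_a-E_\omega F_a)+E_\omega F_a$. Apply lemma 6 to the first term with $\omega'$ fixed. The second term is a function of the instances $x_i(\omega')$, with the same bound $\kappa$ and mean zero, so the lemma applies to it as well. With $M=2^m$, we get
$$E\max_aF_a\le2\kappa\sqrt{2Dm\ln2}+2\sqrt{2^mD\eta}\le2(n+1)\sqrt{\frac{2m\ln2}D}+\frac2{\sqrt D}. \tag{7}$$

The answer string is determined by $(\omega,\omega')$ and does not depend on $\bar x$. Therefore $E[P_\omega(h)-P_{\omega'}(h)]\le E\max_aF_a$. Since $P_\omega(c)=1$,
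$$d_{P_0}(h,c)\ge\tfrac12\big(1-P_\omega(h)+P_{\omega'}(h)-P_{\omega'}(c)\big).$$
The vector $v_D$ is uniform and independent of $\omega'$, so $EP_{\omega'}(c)\le s_D/|V_D|\le\eta/3$. Together with (7), this gives
$$E\,d_{P_0}(h,c)\ge\frac12-(n+1)\sqrt{\frac{2m\ln2}D}-\frac1{\sqrt D}-\frac\eta6,$$
which implies the stated bound. ■

**Theorem 3** *The class $C^*$ has VC dimension two, and for all finite $m,n$, every $(m,n)$-learner satisfies*
$$\sup_{c\in C^*,\,P}E\,d_P(h,c)\ge\frac12.$$
*For the finite class $C_D$, a worst-case expected error of at most $1/4$ requires $m(n+1)^2\ge D/144$.*

**Proof:** Take $\theta=1$ in lemma 7. This gives the statement about $C_D$, and letting $D\to\infty$ gives the displayed bound. A shattered set lies inside some concept, and hence in one $X_D$. Concepts from the other $C_{D'}$ contain none of its points, so the forced label in the proof of lemma 3 shows that it has at most two elements. The VC dimension cannot be less than two, by theorem 1. ■

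Thus, on $C^*$ the learner cannot improve on guessing. Theorem 3 also shows that the costs in case 3 of theorem 1 must grow at least polynomially with the Littlestone dimension, even when the VC dimension is two.

One might still hope that questions and late examples would reduce the number of labeled examples needed. The standard device of placing most of the mass on one point (Ehrenfeucht et al., 1989) shows that they do not, even when the labeled examples come first.

**Theorem 4** *Suppose a learner receives $\ell$ labeled examples, then asks a bounded number of questions that may depend on them, and then receives a bounded number of unlabeled examples. If it learns $C^*$ with accuracy $\epsilon\le1/8$ and confidence $1-\delta$, then*
$$\ell\ge\frac1{8\epsilon}\ln\frac1{4\delta}.$$

**Proof:** Use the random pair $(c,P)$ of lemma 7 with $\theta=4\epsilon$. With probability $(1-4\epsilon)^\ell\ge e^{-8\epsilon\ell}$, all the labeled examples equal $\langle x_*,0\rangle$. This event is independent of $\omega$, $\omega'$, the seed, and the unlabeled examples. On it, the learner acts as a fixed $(m,n)$-learner.

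Choose $D$ so that the bound of lemma 7 is at least $7/16$. Conditionally on the event, $d_{P_0}(h,c)\ge1/4$ with probability at least $1/4$, and in that case $d_P(h,c)\ge\epsilon$. Hence $\delta\ge e^{-8\epsilon\ell}/4$. ■

A passive learner needs only $O(\epsilon^{-1}\ln(1/\delta))$ labeled examples for a class of VC dimension two when $\delta\le1/8$ (Hanneke, 2016). For $C^*$, then, questions followed by unlabeled examples save at most a constant factor. In the opposite order, they remove the need for labeled examples altogether.

## 5. Discussion

We have compared knowing a distribution with being able to sample from it, for a learner that may ask arbitrary binary questions. The same classes are learnable in both cases if the sample precedes the questions. If it follows them, there are two possibilities. Either the class can be learned with as few questions as an informed learner needs, up to arbitrarily small slack, or at some accuracy and confidence no number of questions is enough. The first holds for all classes of VC dimension one and all semialgebraic classes. The second already occurs in VC dimension two.

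The results can also be read in terms of two parties who share a random seed and draw independent samples from $P$. One has labels and the other does not. The first party can take the place of the oracle by estimating, on its own sample, the expected error of each of the $2^m$ answer strings and sending the best one. It can therefore convey a halfspace in $\mathbf R^p$ with $O(p\log(1/\epsilon))$ bits. For $C^*$, no conversation of bounded length helps, even in both directions. Indeed, a conversation of $k$ bits can be simulated by asking in advance what the first party would say after each of the fewer than $2^k$ partial transcripts, and theorem 3 then applies. Yet the concept can be conveyed by sending $O(1/\epsilon)$ labeled examples, or by $O(\log(1/\epsilon))$ bits about examples that both parties have seen.

Several problems remain open. We have not found a combinatorial characterization of learnability with late examples. We have also made no attempt to economize on examples in section 3, and we do not know whether a number polynomial in $p$ and $1/\epsilon$ suffices for halfspaces. Finally, the limiting worst-case expected error is 0 for the classes of theorem 1 and 1/2 for $C^*$. The usual boosting arguments do not exclude values in between, because they reweight examples by labels that the learner never sees. It would be interesting to know whether such values occur.
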